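# Tight Simulation Bounds for Optimal Storage Sizing under Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user facing a Time-of-Use (ToU) tariff wants to size and operate an ideal battery. Its demands may depend on each other arbitrarily, and they are known only through a simulator that completes any partial day. We determine the worst-case number of simulator calls. It is governed by one integer $\kappa$: the largest number of price rises that start above the off-peak price between two consecutive off-peak periods. For every fixed tariff, and every storage price strictly between zero and break-even, sizing to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log^{\kappa}(1/\varepsilon))$ calls. If $\kappa\ge1$, operation takes exactly one logarithm fewer. When the number of periods $n$ may grow, the logarithms add up to a power: $\mathrm{poly}(n)\,\varepsilon^{-2.0001}$ calls do not suffice, even with three price tiers. The same arguments give the exact order of the simulation cost of optimal stopping with bounded rewards and a fixed number of dates.

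## I. Introduction

A battery earns money by holding cheap energy for demand that has not yet arrived. Today's load says a good deal about that demand, since a heavy morning often precedes a heavy evening. Both the operation of a battery and its best size therefore depend on the joint law of the whole day.

### A. Opportunities and Challenges

Wang, Wang, Yu and Wu [1] solve control and sizing for multi-peaked ToU tariffs when demands are independent across periods. They leave dependent demand open and name dynamic pricing as the larger goal. With dependence, the state of the dynamic program (DP) is the entire history and is too large to tabulate. A load forecasting model can still be sampled, so we ask how many samples are needed.

Under independence, the Monte Carlo rate $\varepsilon^{-2}$ is enough. We show that dependence can make this rate unattainable, and we find the exact loss for each tariff. For an ideal battery, in the worst case over demand laws:

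- Each nested reservation decision multiplies the cost of sizing by exactly one factor of $\log(1/\varepsilon)$ (Theorem III.4). Control saves one such factor (Theorem III.3).
- With $O(\log(1/\varepsilon))$ peaks, the cost exceeds $\varepsilon^{-2}$ by a power of $1/\varepsilon$ (Corollary III.5).
- Matching bounds also hold for dynamic pricing and for general optimal stopping over a fixed horizon (Corollary IV.1).

The difficulty comes from histories after which buying and waiting are almost equally good. A lower bound must cover algorithms that find such histories adaptively, and it must multiply across successive decisions. An upper bound must avoid paying for the same near-tie at every scale.

### B. Related Work

Threshold policies for Markovian prices and demands appear in [2]. Our DP formulation uses the single-unit view of inventory [3], [4]. Its independence of the capacity extends [1] and parallels Bank's theorem on fuel constraints [5]. We claim no novelty for that step.

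We use the simulator model of Chen and Goldberg [6], whose stopping algorithm is polynomial in the horizon at fixed accuracy. At a fixed horizon, the best rates come from multilevel Monte Carlo [7], [8]. The rate $\varepsilon^{-2}$ is attained when near-ties are rare [9], [10] or the nested functions are smooth [11]. For Lipschitz functions, [11] gives $\varepsilon^{-2-\delta}$ for every $\delta>0$; see also [12], [13]. Even for one nested maximum, the standard analysis gives $\varepsilon^{-2}\log^2(1/\varepsilon)$. We know of no earlier lower bound for stopping in this model that exceeds $\varepsilon^{-2}$ in its dependence on $\varepsilon$.

Our estimator uses randomized levels [8] and adaptive inner sampling [14], [15]. Our lower bound measures information per unit of expected cost, an idea used for composed query problems [16] and for populations of coins [17]. The new ingredients are Lemmas III.1 and III.2.

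Section II sets up the model, Section III states the main results, and Section IV gives examples and extensions. Section V concludes. Full proofs are in the Appendix.

## II. System Model

A day has $n$ periods with known prices $\pi_1,\dots,\pi_n$, not all equal. As in [1], the last period is off-peak and the battery is full at both ends of the day. After shifting and scaling prices, $\pi_0=\pi_n=\min_t\pi_t=0$ and $\max_t\pi_t=1$.

In period $t$ the user observes its demand $X_t\ge0$ and chooses the stored energy $r_t$, subject to
$$z_t:=(r_{t-1}-X_t)^+\le r_t\le C,\qquad r_0=r_n=C.$$
Capacity has the amortized price $\pi_{\rm s}$. The total cost, net of the bill without storage, is
$$F(C)=\pi_{\rm s}C+\min\ \mathbb E\sum_{t=1}^n\pi_t(r_t-r_{t-1}),$$
where the minimum is over all history-dependent policies. The break-even storage price of [1] is $\pi_{\max}=\sum_{t=0}^{n-1}(\pi_{t+1}-\pi_t)^+$.

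### A. Assumptions

**A1.** Demand must be met when it occurs, and energy cannot be exported.

**A2.** The battery has no losses and no power limit. Its capacity lies in $[0,1]$.

**A3.** The joint law of $(X_1,\dots,X_n)$ is arbitrary and unknown.

**A4.** One *call* to the simulator takes a history $(X_1,\dots,X_t)$, possibly empty, and returns a fresh conditional draw of the rest of the day.

Let $N_{\rm size}$ be the least worst-case expected number of calls of a randomized algorithm that returns $\hat C$ with $\mathbb EF(\hat C)\le\min F+\varepsilon$ for every law. Define $N_{\rm ctrl}$ in the same way for a controller of a battery with $C=1$. The controller may make calls during the day, and its expected cost must be within $\varepsilon$ of optimal.

Call $t$ a *hedging period* if $0<\pi_t<\pi_{t+1}$. The *depth* $\kappa$ of the tariff is the largest number of hedging periods between two consecutive periods of price zero. A *margin* is a number $\gamma\in(0,\frac12]$ such that $\pi_t\ge\gamma$ and $\pi_{t+1}-\pi_t\ge\gamma$ in every hedging period. Every tariff has one.

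### B. Dynamic Programming Formulation

Write $\mathbb E_t$ for expectation given the history through period $t$. Set $v_n=0$ and, for $y\ge0$,
$$w_t(y)=\begin{cases}\pi_t,&y\le X_t,\\ \min\{\pi_t,\ v_t(y-X_t)\},&y>X_t,\end{cases}\qquad v_{t-1}(y)=\mathbb E_{t-1}w_t(y).\tag{1}$$
Thus $v_t(y)$ is the value of the stored unit at level $y$. Define
$$G_t(r)=\int_0^r(v_t(y)-\pi_t)\,dy,\qquad MR(y)=\sum_{t=0}^{n-1}\mathbb E\,(v_t(y)-\pi_t)^+.$$
The regret of a policy in period $t$ is $\rho_t=\max_{z_t\le r\le C}G_t(r)-G_t(r_t)$.

**Lemma II.1.** *Each $v_t$ is nonincreasing, with $0\le v_t\le\pi_{t+1}$ for $t<n$. Every policy satisfies*
$$\mathbb E\sum_{t=1}^n\pi_t(r_t-r_{t-1})=-\int_0^CMR(y)\,dy+\sum_{t=1}^n\mathbb E\rho_t.\tag{2}$$
*If $r_t=\max\{z_t,M\}$ with $M\in[0,C]$, then $\rho_t\le\max_{[0,C]}G_t-G_t(M)$. In particular, $F(C)=\int_0^C(\pi_{\rm s}-MR(y))\,dy$, and $F$ is convex.*

**Remark:** The virtual reservations of [1] survive dependence, but they now vary with the history. At price zero the user fills the battery, and if $\pi_t\ge\pi_{t+1}$ it needs no reservation. Only hedging periods require a forecast.

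## III. Optimal Storage Sizing

We treat control first and then investment. Throughout, $K$ denotes an absolute constant that may change from line to line, and
$$L=\log_2\frac1\varepsilon,\qquad \Phi_0=\varepsilon^{-2},\qquad \Phi_k=\varepsilon^{-2}\left(\frac Lk\right)^k\quad(k\ge1).$$

### A. Optimal Control Policy

Fix an integer $B\ge2$. A *$(\sigma,Q)$-ladder* for a number $\theta$ is a sequence of randomized routines, one for each *grade* $g\ge1$. The routine of grade $g$ makes at most $Q4^g$ calls on average and returns $Y$ with
$$|\mathbb EY-\theta|\le\sigma2^{-gB},\qquad \mathbb EY^2\le\sigma^2.$$
The only nonlinear operation in (1) is a minimum, which can be written with an absolute value.

**Lemma III.1.** *A $(\sigma,Q)$-ladder for $\theta$ yields a $(K\sigma,KBQ)$-ladder for $|\theta|$.*

The construction applies the following test at each scale.

> **Algorithm 1: Sign test with abstention**
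>
> **Input:** independent observations with a common mean and variance at most 1.
>
> For $i=1,\dots,\lceil\log_2B\rceil$:
> 1. Let $U_i$ be the median of $2i+1$ fresh observations.
> 2. If $|U_i|<5$, return $0$.
> 3. If $i=1$ and $|U_1|\ge5B$, return $\operatorname{sgn}U_1$.
>
> Return $\operatorname{sgn}U_1$.

**Remark:** Near a tie, an ordinary multilevel estimator pays both work and variance at each of $B$ scales, so it loses $B^2$. Algorithm 1 abstains cheaply and rarely raises a false alarm. The variance summed over the scales then stays bounded, and the loss is $B$.

To show that this loss is unavoidable, we use random trees. Let $s_\ell=2^{-\ell}$ for $1\le\ell\le B$. For a *sign* $\xi\in\{-1,1\}$, define a symmetric law $\mu_\xi$ by
$$\mu_\xi(s_\ell)=\mu_\xi(-s_\ell)=\frac1{4B}\Big(1+\xi\,\frac{s_B}{s_\ell}\Big),$$
with the remaining mass at zero. With $\bar\mu=\sum_\ell s_\ell/(4B)$,
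$$\int x^+\,d\mu_\xi=\bar\mu+\xi s_B/4.\tag{3}$$

A node of height zero is a leaf and carries only a sign. A node of positive height and sign $\xi$ draws a *bias* $x\sim\mu_\xi$. It has $W$ children, of height one less, whose signs are independent with mean $x$. The *root* is special: its bias is $h$ or $-h$ with equal probability, and its $W$ children have height $k$. Only leaf signs can be read.

**Lemma III.2.** *Let $B\ge6$ and $0<h\le\frac12$. Suppose an adaptive algorithm reads at most $N$ leaves and identifies the root bias with probability at least $2/3$. Then, for every $W$,*
$$N\ge\frac1{64h^2}\left(\frac{B}{64s_B^2}\right)^k.$$

**Remark:** By (3), each layer shrinks the signal by a factor of order $s_B$. That explains the factor $s_B^{-2}$. The additional factor $B$ arises because the signal is spread over $B$ scales and hidden among exact ties.

**Theorem III.3.** *Assume A1–A4. For each margin $\gamma$ there are constants $c,A>0$ such that, if $\kappa\ge1$ and $L\ge A(\kappa+1)$,*
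$$c^{\kappa+1}\Phi_{\kappa-1}\le N_{\rm ctrl}\le n^5K^{\kappa+1}\Phi_{\kappa-1}.$$

The controller chooses each reservation by stochastic gradient ascent on $G_t$, using Lemma III.1 to estimate gradients. If $\kappa=0$, it needs no calls.

### B. Optimal Sizing for Storage Investment

A controller observes the history preceding its first hedging decision. An investor must average over that history, which adds one layer.

**Theorem III.4.** *Assume A1–A4. For each margin $\gamma$ there are constants $c,A>0$ such that, if $\gamma\le\pi_{\rm s}/\pi_{\max}\le1-\gamma$ and $L\ge A(\kappa+1)$,*
$$c^{\kappa+1}\Phi_\kappa\le N_{\rm size}\le n^5K^{\kappa+1}\Phi_\kappa.$$
*In particular, for every fixed tariff and every fixed $\pi_{\rm s}\in(0,\pi_{\max})$,*
$$N_{\rm size}=\Theta\big(\varepsilon^{-2}\log^\kappa(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0.$$

The bounds are uniform in $\kappa$, so the number of peaks may grow with the accuracy.

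**Corollary III.5.** *Consider the three-tier tariff $1,\frac12,1,\dots,\frac12,1,0$ with $m$ peaks, and let $\pi_{\rm s}=\pi_{\max}/2$. For every small $\varepsilon$ there is $m=O(\log(1/\varepsilon))$ such that*
$$N_{\rm size}=\Omega\big(\varepsilon^{-2-1/8195}\big).$$
*Hence no algorithm solves sizing for all three-tier tariffs with $\mathrm{poly}(n)\,\varepsilon^{-2.0001}$ calls.*

A standard argument confirms that the loss is due to dependence.

**Proposition III.6.** *If demands are independent across periods, then $\lceil n^2/\varepsilon^2\rceil$ calls suffice for sizing.*

## IV. Examples and Extensions

The table gives the orders of $N_{\rm ctrl}$ and $N_{\rm size}$ for some fixed tariffs, with $0<\pi_{\rm s}<\pi_{\max}$.

| Tariff | $\kappa$ | Control | Sizing |
|---|---|---|---|
| Two tiers, any number of peaks | $0$ | $0$ | $\varepsilon^{-2}$ |
| Off-peak, mid, peak, mid, off-peak | $1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}L$ |
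| Ontario tariff in [1]: 6.7, 12.4, 10.4, 12.4, 6.7 cents | $1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}L$ |
| Tariff of Corollary III.5, $m\ge2$ | $m-1$ | $\varepsilon^{-2}L^{m-2}$ | $\varepsilon^{-2}L^{m-1}$ |

The two lemmas also apply beyond ToU pricing.

**Corollary IV.1.**

*(a) Suppose prices are random in $[0,1]$, with $\pi_0=\pi_n=0$, and are observed and simulated together with demands. For fixed $n\ge3$ and $\pi_{\rm s}\in(0,1)$, worst-case sizing takes $\Theta(\varepsilon^{-2}L^{n-2})$ calls.*

*(b) Consider adapted rewards $Z_1,\dots,Z_T\in[0,1]$, with a conditional simulator for the underlying process. There are absolute constants $c,A>0$ with the following property. If $L\ge AT$, the worst-case expected number of calls needed to estimate $\sup_\tau\mathbb EZ_\tau$ with mean absolute error $\varepsilon$ lies between $c^T\Phi_{T-1}$ and $K^T\Phi_{T-1}$. No algorithm achieves $\mathrm{poly}(T)\,\varepsilon^{-2.0001}$ for all $T$ and $\varepsilon$.*

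## V. Conclusion

For an ideal battery and a fixed tariff, the worst-case simulation cost of dependent demand can be read from the sequence of prices. Sizing pays one logarithm for each nested hedging period, and control pays one fewer.

The results have three limits. We count simulator calls, and the hard laws have very large supports and many near-ties, so more regular load models can be easier. The constants, including the exponent $1/8195$, are not optimized. Finally, our upper bounds are exponential in $\kappa$, and we do not determine the best power of $1/\varepsilon$ for unrestricted horizons.

## VI. Appendix

### A. Proof of Lemma II.1

The bounds and monotonicity follow from (1) by backward induction. Monotonicity and (1) give
$$\max_{z_t\le r\le C}G_t(r)=\int_0^C(v_t-\pi_t)^+-\int_0^{z_t}(\pi_t-v_t)^+,$$
$$\int_0^{r_{t-1}}w_t=\pi_tr_{t-1}-\int_0^{z_t}(\pi_t-v_t)^+.$$
Combining these identities,
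$$\pi_t(r_t-r_{t-1})=\int_0^{r_t}v_t-\int_0^{r_{t-1}}w_t-\int_0^C(v_t-\pi_t)^++\rho_t.$$
Under expectation, $w_t$ may be replaced by $v_{t-1}$. The sum over $t$ then telescopes to (2).

Let $M^*$ maximize the concave function $G_t$ on $[0,C]$. The regret bound is immediate if $M\ge z_t$. If $M<z_t$ and $M^*\le z_t$, then $\rho_t=0$. If $M<z_t<M^*$, it follows from $G_t(z_t)\ge G_t(M)$. Choosing $M=M^*$ makes every regret zero.

The proof also applies when the history includes side information. ∎

### B. Proof of Lemma III.1

*The sign test.* Let $\chi$ be the output of Algorithm 1 when the observations have mean $z$. Chebyshev's inequality gives
$$\Pr(|U_i-z|\ge a)\le\binom{2i+1}{i+1}a^{-2i-2}\le4^ia^{-2i-2}.\tag{4}$$
This has three consequences.

1. Let $|z|\le1$. Each round passes Step 2 with probability at most $1/2$, and Step 3 returns with probability at most $1/B$. Thus $\Pr(\chi\ne0)\le2/B$, and the expected number of observations is at most $10$.
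2. If $|z|>1$, then $\Pr(\chi\ne\operatorname{sgn}z)\le Kz^{-4}$. For $|z|\ge10$, sum (4) with $a=|z|/2$. For smaller $|z|$, enlarge $K$.
3. The test always uses $O(\log^2B)$ observations. If $|z|\ge10B$, it continues past the first round with probability $O(B^{-4})$, so it uses $O(1)$ on average.

*Levels.* Scale so that $\sigma=1$. Divide the levels $\ell=1,2,\dots$ into consecutive blocks of length $B$. Levels in block $j$ use the given routine of grade $j$. Its mean $x$ satisfies $|x-\theta|\le2^{-\ell}$ throughout the block.

Let $\bar Y_\ell$ be an average of $4^\ell$ independent outputs. Run Algorithm 1 on fresh copies of $2^\ell\bar Y_\ell$, whose mean is $z=2^\ell x$, and call the result $\chi_\ell$. Put $H_\ell=\chi_\ell\bar Y_\ell$, with independent factors. Since
$$H_\ell-|x|=\chi_\ell(\bar Y_\ell-x)+(\chi_\ell-\operatorname{sgn}x)x,$$
property 2 gives
$$\mathbb E(H_\ell-|\theta|)^2\le K4^{-\ell}.\tag{5}$$

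*Corrections.* With $H_0=0$, define
$$D_\ell=\begin{cases}H_\ell-H_{\ell-1},&\ell\text{ is first in its block},\\(\chi_\ell-\chi_{\ell-1})\bar Y_\ell,&\text{otherwise}.\end{cases}$$
In both cases $\mathbb ED_\ell=\mathbb EH_\ell-\mathbb EH_{\ell-1}$.

At the first level of a block, $4^\ell\mathbb ED_\ell^2\le K$. This follows from (5), or from $\mathbb EH_1^2\le1$ when $\ell=1$. At the other levels, properties 1 and 2 give
$$4^\ell\mathbb ED_\ell^2\le4(1+z^2)\Pr(\chi_\ell\ne\chi_{\ell-1})\le\begin{cases}K/B,&|z|\le1,\\K/z^2,&|z|>1.\end{cases}$$
Within a block, $z$ doubles at each level. Hence $\sum_\ell4^\ell\mathbb ED_\ell^2\le K$ over each block.

Also, only $O(\log B)$ levels of a block have $1<|z|<10B$. By properties 1 and 3, the expected numbers of observations in its tests sum to $O(B+\log^3B)=O(B)$.

*The new ladder.* Independently for each level of block $j$, compute $4^\ell D_\ell$ with probability $4^{-\ell}$, and use zero otherwise. Let $\Sigma_j$ be the sum. The preceding bounds show that $\Sigma_j$ has variance at most $K$ and costs at most $KBQ4^j$ calls on average. The cost bound uses the fact that each decision to draw an output is made before drawing it.

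At grade $g$, average $2^{g-j}$ independent copies of $\Sigma_j$ for each $j\le g$, and add the averages. The result has variance at most $2K$. Its mean is $\mathbb EH_{gB}$, which has absolute value at most $1$ and is within $K2^{-gB}$ of $|\theta|$ by (5). Its expected cost is at most
$$KBQ\sum_{j\le g}2^{g-j}4^j\le2KBQ4^g.\qquad∎$$

### C. Proof of Lemma III.2

*Likelihood ratios.* Consider an algorithm that reads leaves below one node. We include its private randomness in the transcript. Let $\mathbb P_x$ be the law when that node has bias $x$, and write $\mathbb E^0$ for expectation under $\mathbb P_0$.

Under $\mathbb P_0$, the child subtrees are independent and have uniform signs. Let $m_i$ be the posterior mean of the sign of child $i$ under $\mathbb P_0$. Factoring the likelihood over the subtrees shows that, on transcripts,
$$\frac{d\mathbb P_x}{d\mathbb P_0}=\Lambda(x):=\prod_i(1+xm_i).$$

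Put $S=\sum_im_i$ and $V=\sum_im_i^2$. As leaves are read, each $m_i$ is a $\mathbb P_0$-martingale starting at zero. Each read changes at most one of them, so $\mathbb E^0S^2=\mathbb E^0V$ at the end. Let $J$ be the largest value of $\max\{|S|,\sqrt V\}$ during the run. Doob's inequality, applied to $S$ and to every $m_i$, gives
$$\mathbb E^0J^2\le8\,\mathbb E^0V.\tag{6}$$

*Information per read.* Set $\eta=64s_B^2/B$. Give a node of height $d$ a uniform sign. For any algorithm, let $m$ be the final posterior mean of this sign and let $N'$ be the number of leaves read. We claim that
$$\mathbb Em^2\le\eta^d\,\mathbb EN'.\tag{7}$$

For $d=0$ this is clear. Suppose it holds for $d-1$. Under $\mathbb P_0$, apply it to each child, treating the other subtrees as private randomness. Summing over the children gives
$$\mathbb E^0V\le\eta^{d-1}\mathbb E^0N'\le2\eta^{d-1}\mathbb EN'.\tag{8}$$
The last step holds because a node of uniform sign has bias zero with probability $1/2$.

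Let $R_\ell=(\Lambda(s_\ell)+\Lambda(-s_\ell))/2$. Given the sign $\xi$, the transcript has density
$$\frac1{2B}\Big(B+\sum_\ell R_\ell+\xi s_B\sum_\ell\frac{R_\ell-1}{s_\ell}\Big)$$
with respect to $\mathbb P_0$. By Bayes' rule,
$$\mathbb Em^2=\frac{s_B^2}{2B}\,\mathbb E^0\frac{\big(\sum_\ell(R_\ell-1)/s_\ell\big)^2}{B+\sum_\ell R_\ell}.\tag{9}$$

The arithmetic–geometric mean inequality and $1+u\le e^u$ give, at every time,
$$1-s_\ell^2V\le\prod_i\sqrt{1-s_\ell^2m_i^2}\le R_\ell\le\cosh(s_\ell S).\tag{10}$$
Call a scale *coarse* if $s_\ell J>1$. At the other scales, (10) gives $|R_\ell-1|\le s_\ell^2J^2$. These scales therefore contribute at most $2J$ to $\sum_\ell|R_\ell-1|/s_\ell$. The coarse scales satisfy $\sum1/s_\ell\le2J$. Thus
$$\Big|\sum_\ell\frac{R_\ell-1}{s_\ell}\Big|\le4J+\sum_{\rm coarse}\frac{R_\ell}{s_\ell}.$$
By Cauchy–Schwarz, the fraction inside the expectation in (9) is at most
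$$\frac{16J^2}B+\sum_{\rm coarse}\frac{R_\ell}{s_\ell^2}.\tag{11}$$

Fix $\ell$, and consider the first time that $\max\{|S|,\sqrt V\}$ exceeds $1/s_\ell$. One read changes $S$ by at most $2$. At that time, therefore, $s_\ell|S|\le2$, and $R_\ell\le\cosh2<4$. Since $R_\ell$ is a $\mathbb P_0$-martingale, optional stopping gives
$$\mathbb E^0\big[R_\ell\mathbf 1\{s_\ell J>1\}\big]\le4\,\mathbb P_0(s_\ell J>1).$$
Moreover, $\sum_{\rm coarse}s_\ell^{-2}\le4J^2/3$. The expectation of (11) is thus at most
$$\Big(\frac{16}B+\frac{16}3\Big)\mathbb E^0J^2\le8\,\mathbb E^0J^2.$$
Together with (6), (8) and (9), this proves (7).

*The root.* Applying (7) to the children of the root gives $\mathbb E^0V\le\eta^kN$. For $|x|=h\le\frac12$ we have $\Lambda(x)\ge\exp(xS-h^2V)$. Hence
$$\|\mathbb P_x-\mathbb P_0\|_{\rm TV}=\mathbb E^0(1-\Lambda(x))^+\le\sqrt{h^2\eta^kN}+h^2\eta^kN.$$
If $h^2\eta^kN\le1/64$, the success probability is at most $1/2+9/64<2/3$. ∎

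### D. Upper Bounds in Theorems III.3 and III.4

Ladders obey three elementary rules. Under addition, their parameters add. Choosing a ladder according to the observed history preserves the worst parameters. Taking a conditional expectation requires one draw of the history and turns $(\sigma,Q)$ into $(\sigma,Q+1)$.

In (1), $w_t=0$ when $\pi_t=0$, and the minimum equals its second argument when $\pi_t\ge\pi_{t+1}$. In hedging periods, apply Lemma III.1 through
$$\min\{\pi,v\}=\tfrac12(v+\pi-|v-\pi|).$$
Suppose $j$ hedging periods lie strictly between $t$ and the next period of price zero. Backward induction gives a $(K^j,n(KB)^j)$-ladder for $v_t(y)$, uniformly in the history and in $y$.

For control, put $k=\kappa-1$. If $t$ is a hedging period, then $j\le k$. So the subgradient $\pi_t-v_t(y)$ of $-G_t$ has a $(2K^k,n(KB)^k)$-ladder.

For sizing, put $k=\kappa$. The term $(v_t-\pi_t)^+$ equals $v_t$ at price zero and vanishes if $\pi_t\ge\pi_{t+1}$. In a hedging period it needs one further use of Lemma III.1. Each term therefore needs at most $k$ nested uses. Sampling $t$ uniformly gives a $(2nK^k,2n(KB)^k)$-ladder for $\pi_{\rm s}-MR(y)$.

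Now let $f$ be convex on $[0,1]$, with subgradient estimates $Y_i$ of bias at most $b$ and second moment at most $\sigma^2$. Projected gradient descent with step $\lambda$ satisfies
$$(y_{i+1}-y^*)^2\le(y_i-y^*)^2-2\lambda Y_i(y_i-y^*)+\lambda^2Y_i^2,$$
where $y^*$ is a minimizer. Sum over $I$ steps with $\lambda=1/(\sigma\sqrt I)$. The average iterate then has expected excess cost at most $\sigma/\sqrt I+b$.

For sizing, apply this once with accuracy $\varepsilon'=\varepsilon$. For control, apply it in every hedging period with $\varepsilon'=\varepsilon/n$, and use Lemma II.1. In both cases $\sigma/\varepsilon'\le2nK^k/\varepsilon$.

Choose $B=\lceil L/\max\{k,1\}\rceil\ge2$ and $I=\lceil4(\sigma/\varepsilon')^2\rceil$. Take the least grade $g$ with $\sigma2^{-gB}\le\varepsilon'/2$. Then $g\le k+2+\frac12\log_2(4nK^k)$, so $4^g\le nK^{k+1}$. Each descent uses at most $n^4K^{k+1}\Phi_k$ calls on average, and there are at most $n$ descents. ∎

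### E. Lower Bounds in Theorems III.3 and III.4

Take the tree of Lemma III.2, with $k=\kappa$ for sizing and $k=\kappa-1$ for control. Number its generations so that the leaves form generation $\kappa+1$. The root is then in generation $0$ for sizing and generation $1$ for control.

Each realized tree will define a demand law. We first use demands in $\{0,1\}$ with public announcements, and then encode the announcements in the demands.

*Step 1: the demand law.* Let $t_1<\dots<t_\kappa$ be hedging periods with no zero price between them. Put $a_j=\pi_{t_j}$ and $b_j=\pi_{t_j+1}$.

A *walk* starts at a node of generation $1$. It has $X_{t_1}=1$ and at most one other nonzero demand. Suppose it is at a node of generation $j$ in period $t_j$. One of the following events is announced in period $t_j+1$:

- With probability $q_j$, the walk ends with $X_{t_j+1}=1$.
- With probability $\gamma$, it moves to a uniformly chosen child, whose index is announced. If the child is a leaf, the walk ends, with $X_{t_j+1}=1$ exactly when the leaf sign is $-1$.
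- Otherwise, it ends with no further demand.

The constants $q_j$ are chosen below and do not depend on the realized tree. For control, the day is a walk from the root.

*Step 2: marginal values.* For demands in $\{0,1\}$, each $v_t$ is constant on $(0,1]$. Write $v(u)$ for $v_{t_j}$ at a node $u$ of generation $j$. Prices do not rise between periods $t_j+1$ and $t_{j+1}$, so (1) gives
$$v(u)=q_jb_j+\frac\gamma W\sum_{u'\text{ child of }u}w(u').$$
Here $w(u')=b_\kappa(1-\xi_{u'})/2$ at a leaf, and $w(u')=\min\{a_{j+1},v(u')\}$ otherwise.

Set $e_\kappa=b_\kappa/2$ and $\delta_\kappa=\gamma b_\kappa/2$. For $1\le j<\kappa$, set
$$e_j=a_{j+1}-\delta_{j+1}\bar\mu,\qquad \delta_j=\gamma s_B\delta_{j+1}/4.$$
Finally, let $q_j=(a_j-\gamma e_j)/b_j$. Since $0\le e_j\le1$, the margin condition gives $0\le q_j\le1-\gamma$.

We claim that, conditionally on the bias $x_u$,
$$v(u)\longrightarrow a_j-\delta_jx_u\quad\text{in probability as }W\to\infty.\tag{12}$$
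The values $w(u')$ are conditionally independent and bounded, so it suffices to find their limiting mean. For leaves this mean is $e_\kappa-b_\kappa x_u/2$. For other children, induction gives $w(u')\to a_{j+1}-\delta_{j+1}x_{u'}^+$. By (3), the limiting mean is $e_j-\delta_{j+1}s_Bx_u/4$. This proves (12).

For control, the slope of $G_{t_1}$ therefore tends to $-\delta_1x$, where $x=\pm h$ is the root bias. Since $X_{t_1}=1$, every level in $[0,1]$ is feasible in that period.

*Step 3: marginal revenue.* For sizing, announce one of three kinds of day in period $1$:

- With probability $\gamma$, a walk from a uniformly chosen, announced child of the root.
- With probability $q_0$, a *heavy* day, with every demand equal to $1$.
- Otherwise, an *empty* day, with no demand.

For demands in $\{0,1\}$, write $(v_t-\pi_t)^+=v_t-\min\{\pi_t,v_t\}$ and use $\mathbb Ev_{t-1}=\mathbb Ew_t$. This gives, on $(0,1]$,
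$$MR=\mathbb E\sum_{t=1}^nX_t(\pi_t-v_t)^+.$$
A heavy day contributes $\pi_{\max}$, and an empty day contributes zero. A walk from $u$ contributes $(a_1-v(u))^++p(u)$, where $p(u)$ is the expected price at its second demand, counted as zero if there is none. Lemma II.1, applied to the law of that walk, shows that this contribution lies in $[0,\pi_{\max}]$.

The quantity $p(u)$ is affine in the average leaf sign below $u$. Both laws $\mu_\xi$ are symmetric, so its mean $\bar p$ does not depend on the sign of $u$. Define
$$e_0=\delta_1\bar\mu+\bar p,\qquad \delta_0=\gamma s_B\delta_1/4,\qquad q_0=\frac{\pi_{\rm s}-\gamma e_0}{\pi_{\max}}.$$
As a limit of mean contributions, $e_0$ lies in $[0,\pi_{\max}]$. The assumption on $\pi_{\rm s}$ thus gives $0\le q_0\le1-\gamma$. By (3) and (12),
$$MR\longrightarrow\pi_{\rm s}+\delta_0x.$$
Hence $F$ is linear, and its slope tends to $-\delta_0x$.

If $\kappa=0$, the children of the root are leaves. Replace the walk by a heavy day for sign $1$ and an empty day for sign $-1$. The same conclusion holds with $e_0=\pi_{\max}/2$ and $\delta_0=\gamma\pi_{\max}/2$.

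*Step 4: removing announcements.* Encode each announcement by adding a distinct number in $[0,\zeta]$ to that period's demand, where $\zeta=\varepsilon/n^2$. The new demands $X'$ reveal exactly the same information.

Every policy for $X$ is feasible for $X'$. Conversely, a policy $r'$ for $X'$ gives the policy $r_t=\max\{r'_t,r_{t-1}-X_t\}$ for $X$. It satisfies $0\le r_t-r'_t\le t\zeta$, so its cost differs by at most $n^2\zeta$. It also has $r_{t_1}=r'_{t_1}$ on a walk. An $\varepsilon$-optimal algorithm for $X'$ is therefore $2\varepsilon$-optimal for $X$.

A simulator call can be answered by drawing the branches and reading at most one leaf. This includes calls at histories of probability zero: after a malformed history or the end of a walk, let the simulator return zero demands.

*Step 5: reduction to testing.* Let $\delta=\delta_0$ for sizing and $\delta=\delta_1$ for control. Since $b_\kappa\ge2\gamma$ and $\pi_{\max}\ge1$, we have $\delta\ge\gamma^2(\gamma s_B/4)^k$. Suppose that
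$$B\ge6,\qquad \gamma^2(\gamma2^{-B}/4)^k\ge200\varepsilon,\tag{13}$$
and set $h=100\varepsilon/\delta\le\frac12$.

With probability tending to one as $W\to\infty$, the relevant slope has the sign of $-x$ and magnitude at least $80\varepsilon$. A capacity or reservation on the wrong side of $1/2$ then costs at least $40\varepsilon$. For control, this follows from (2). Comparing the algorithm's decision with $1/2$ thus identifies $x$ with error probability at most $1/20+o(1)$.

Suppose the algorithm makes at most $N$ calls on average for every law. Stopping it after $20N$ calls adds at most $1/20$ to the error probability. For large $W$, Lemma III.2 applies and gives
$$N\ge\frac{\delta^2}{1280\cdot10^4\,\varepsilon^2}\left(\frac B{64s_B^2}\right)^k\ge10^{-8}\gamma^4\left(\frac{\gamma^2B}{1024}\right)^k\varepsilon^{-2}.\tag{14}$$

Take $B=\lfloor L/(2k)\rfloor$ if $k\ge1$, and $B=6$ otherwise. Then $2^{-Bk}\ge\sqrt\varepsilon$. Condition (13) therefore holds when $L\ge A(\kappa+1)$, for a large enough $A$ depending only on $\gamma$. Now (14) gives both lower bounds. ∎

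### F. Proof of Corollary III.5

Here $\gamma=\frac12$ and $\kappa=m-1$. Take $B=8192$ and $\kappa=\lfloor(L-10)/8195\rfloor$. Then (13) holds, and (14) gives $N_{\rm size}=\Omega(2^\kappa\varepsilon^{-2})$. Finally, $n=2m=O(L)$ and $1/8195>10^{-4}$. ∎

### G. Proof of Proposition III.6

Only $\min\{X_t,1\}$ affects $F$. Draw $N$ days, and solve the DP for the product of the empirical marginals of these truncated demands. Let $\hat F$ be the resulting total cost.

Under independence, $v_t$ is deterministic. The optimal cost from period $t$ onward depends on $X_t$ only through $-\int_0^{r_{t-1}}w_t$, which is $1$-Lipschitz in $X_t$. Backward induction therefore bounds $\sup_C|F(C)-\hat F(C)|$ by the sum of the $L^1[0,1]$ distances between the true and empirical distribution functions.

Each distance has expectation at most $1/(2\sqrt N)$. A minimizer of $\hat F$ thus has expected excess cost at most $n/\sqrt N$. ∎

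### H. Proof of Corollary IV.1

(a) The proof of (2) also holds for adapted prices, and $v_{n-1}=0$. For the upper bound, treat all periods $1,\dots,n-2$ as hedging periods in Appendix D. For the lower bound, use $\pi_t=t/(n-1)$ for $t<n$. This tariff has depth $n-2$ and $\pi_{\max}=1$.

(b) The stopping recursion has $T-1$ nested maxima. As in Appendix D, Lemma III.1 gives a $(K^T,T(KB)^{T-1})$-ladder for its value. Averaging outputs of sufficiently high grade gives the upper bound.

For the lower bound, use the tree with $k=T-1$. At each date, the process moves to a uniformly chosen child and reveals its index. The final reward is $(1+\xi)/4$, where $\xi$ is the leaf sign. At dates $j<T$ the reward is the constant $a_j$, defined by
$$a_{T-1}=\delta_{T-1}=\tfrac14,\qquad a_{j-1}=a_j+\delta_j\bar\mu,\qquad \delta_{j-1}=\delta_js_B/4.$$
All rewards lie in $[0,1]$.

As in (12), the continuation value at a node $u$ of generation $j$ tends to $a_j+\delta_jx_u$. The optimal value therefore tends to $a_0+\delta_0x$, with $\delta_0=\frac14(s_B/4)^k$. Comparing an estimate with $a_0$ tests the root bias. Step 5 of Appendix E then gives (14) with $\gamma=\frac12$. The choices of $B$ in Appendices E and F prove the two lower bounds. ∎
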